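# Chebyshev weighted importance sampling: minimax off-policy evaluation under a locally misspecified behaviour policy

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax error of off-policy evaluation is determined for contextual bandits in which the behaviour policy is arbitrarily wrong on an unknown fraction $\varepsilon$ of context cells. With $G$ cells, $k$ observations per cell and $\varepsilon\ge G^{-1/2+\eta}$, the error is of order $\varepsilon+\Psi(\varepsilon/K)$. Here $K=k\min\{k,\log_2G\}$, and $\Psi(u)$ is the largest evaluation-policy probability of an event with behaviour-policy probability $u$. No estimator with non-negative weights, including WIS and Kernel-WIS, improves on $\varepsilon+\Psi(\varepsilon/k)$. A new estimator with signed weights, Chebyshev-WIS, attains the optimal rate without knowing $\varepsilon$. For a deterministic policy with importance weight $M$, the limiting error is found exactly. It reaches its floor at about $(\pi/4)\sqrt M$ observations per context, whereas non-negative weights need order $M$.

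## 1 Introduction

Off-policy evaluation (OPE) estimates the value $J$ of an evaluation policy $\pi_e$ from contexts, actions and rewards $(S,A,R)$ recorded under a logging policy $\pi_l$. As in Spear et al. (2026), the analyst's model of $\pi_l$ is called the behaviour policy, $\pi_\beta$. The importance weight is $W=w(S,A)$, where $w(s,\cdot)$ is a fixed version of $d\pi_e(\cdot|s)/d\pi_\beta(\cdot|s)$.

The context space is divided into $G$ cells. Cell $g$ supplies $k$ independent observations,
$$S\sim P_g,\qquad A\sim\pi_l(\cdot|S),\qquad R\sim p_R(\cdot|S,A),$$
so that $n=Gk$. The estimand is $J=G^{-1}\sum_gJ_g$, where $J_g$ is the value of $\pi_e$ under $P_g$. A cell may be a single repeated context or a neighbourhood of contexts.

A cell is *clean* if $\pi_l=\pi_\beta$ throughout it, and *faulty* otherwise. The model $\mathcal M(\varepsilon)$ contains all logging policies with at most $\varepsilon G$ faulty cells, together with all reward laws. No smoothness is assumed. For a fixed design $(P_1,\dots,P_G,\pi_e,\pi_\beta)$, the minimax error is
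$$\mathcal R(\varepsilon)=\inf_{\hat J}\sup_{\mathcal M(\varepsilon)}\mathbb E|\hat J-J|.$$

Let $\mathbb E_\beta$ and $P_\beta$ refer to a uniformly chosen cell with $A\sim\pi_\beta$, and define
$$t(\tau)=\mathbb E_\beta(W-\tau)_+,\qquad \Psi(u)=\inf_{\tau\ge0}\{t(\tau)+\tau u\}.$$
By the Neyman–Pearson lemma, $\Psi(u)$ is the largest $\pi_e$-probability of a randomised event whose $\pi_\beta$-probability is at most $u$. The function $\Psi$ is non-decreasing and at most 1, and $\Psi(cu)\le c\Psi(u)$ for $c\ge1$.

### 1.1 Why local normalisation?

Suppose $\pi_e$ is deterministic and $\pi_\beta$ gives its action probability $1/M$. Let the faulty cells always play that action and earn reward 1, while the other cells earn 0. Then $J=\varepsilon$, but weighted importance sampling (WIS) converges to $\varepsilon M/(\varepsilon M+1-\varepsilon)$. A fraction $1/M$ of the contexts can therefore capture half of the weight.

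Normalising within cells limits this effect. Spear et al. (2026) propose two such estimators, State-WIS and Kernel-WIS. They report that Kernel-WIS beats WIS in most experiments with a misspecified behaviour policy, and they attribute its performance to combining boundedness with linearity. Their theorem assumes a correct behaviour policy. Three questions are thus left open: how much robustness local information can provide, whether normalisation extracts all of it, and how large a neighbourhood should be.

### 1.2 Types of importance sampling estimators

Let $\mathcal N$ be the class of estimators
$$\hat J=\omega_0+\sum_{i=1}^n\omega_iR_i,\qquad \omega_1,\dots,\omega_n\ge0,$$
whose coefficients are arbitrary functions of all the logged contexts and actions. It contains vanilla and clipped importance sampling, WIS, State-WIS and matching. It also contains Kernel-WIS with any bandwidth chosen from the logged contexts and weights.

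### 1.3 Related work

#### 1.3.1 Robustness in OPE and causal inference

The closest work is Lee and Weidner (2021). They use repeated covariate values to estimate polynomials in the true propensity $x$ that are exact at a reference value $p$. Their bounds are designed to be tight near $p$. The second-order weight, $1-(1-x/p)^2$, is of order $p^{-2}$ at $x=1$. Theorem 5 below builds on that construction.

Bonvini and Kennedy (2022) allow an $\varepsilon$-fraction of units to be confounded, with the observed propensity treated as estimable. Zeng et al. (2024) study many discrete contexts without a reference propensity. Qiao and Valiant (2018) obtain the rate $\varepsilon/\sqrt k$ for learning a distribution from batches, some of which are adversarial. Here the faulty batches remain i.i.d., which is what permits the gain over normalisation.

#### 1.3.2 Polynomial methods

Chebyshev estimators and moment-matching lower bounds are established tools for estimating unseen quantities (Orlitsky et al., 2016; Wu and Yang, 2019), and both are used here. A change of regime at $k\approx\log G$ also occurs in learning a population of binomial parameters (Vinayak et al., 2019). The threshold $(\pi/4)\sqrt M$ is familiar from quantum search and its polynomial analysis (Grover, 1996; Beals et al., 2001). Truncation of weights follows Ionides (2008). The successive projections of section 2.2 are a form of Lepski's method, which was used for OPE by Su et al. (2020).

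### 1.4 Contributions

The main contribution is a minimax theory for $\mathcal M(\varepsilon)$, which appears not to have been available previously.

- The minimax rate is found for each pair of policies, with arbitrary action spaces and unbounded weights (theorem 2).
- One estimator attains it without knowing $\varepsilon$. When $\pi_\beta$ is correct, that estimator is, with high probability, at least as accurate as any chosen baseline (theorem 1).
- The best rate available to non-negative weights is found, and is in general worse (theorem 3).
- For deterministic policies, the exact limiting error is given (theorem 4). So is the optimal width of intervals that are valid under every logging policy (theorem 5).
- For bounded weights, a single neighbourhood size is optimal for faulty regions of all sufficiently large scales (corollary 6).

## 2 Methods

A special case is presented first, since it shows where the gain comes from.

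### 2.1 Repeated context estimator

Let each cell be a single context and let $\pi_e$ be deterministic. Suppose its action has probability $p$ under $\pi_\beta$ and $x$ under $\pi_l$. The action is logged $N\sim\mathrm{Bin}(k,x)$ times, with average reward $\bar R$. For a function $f$ with $f(0)=0$, consider
$$Z=\tfrac12+f(N)\big(\bar R-\tfrac12\big).$$
Then
$$\mathbb EZ-J_g=-Q(x)\big(J_g-\tfrac12\big),\qquad Q(x)=1-\mathbb Ef(N).\tag{1}$$
Every polynomial $Q$ of degree at most $k$ with $Q(0)=1$ arises in this way. Clean cells are estimated without bias if $Q(p)=0$, and a faulty cell has bias at most $\frac12\sup|Q|$.

Robustness therefore requires the *expected* weight of a cell to be bounded. The realised weight need not be. A non-negative $f$ can move $Q$ from 1 to 0 over a distance of about $1/k$ while keeping it bounded. A signed $f$ can do so over a distance of about $1/k^2$.

### 2.2 Chebyshev-WIS estimator

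Let $T_L$ be the Chebyshev polynomial, $T_L(\cos\theta)=\cos L\theta$, and let $(N)_i$ be the falling factorial. For $k\ge2$, choose an integer $1\le L\le k/2$ and set $m=k-L$, $\kappa=Lm$ and $\gamma=L/m$. Define
$$\Phi(x)=\frac{1-T_L(1-2x/\gamma)}2=\sum_{i=1}^Lc_ix^i,\qquad F(x)=(1-x)^m\Phi(x),$$
$$f(N)=\sum_{i=1}^Lc_i\frac{(N)_i\,(k-N)_m}{(k)_{i+m}}.$$
For $k=1$, take $L=\kappa=1$, $F(x)=x$ and $f(N)=N$.

Given $\tau\ge2\kappa$, accept each observation independently with probability $\min(W,\tau)/\tau$. Let $N_g$ be the number accepted in cell $g$, and let $\bar R_g$ be their average reward, or $1/2$ if there are none. Put
$$\hat J_\tau=\frac1G\sum_{g=1}^GZ_g,\qquad Z_g=\frac12+\frac{f(N_g)}{F(1/\tau)}\Big(\bar R_g-\frac12\Big).\tag{2}$$
The terms $Z_g$ are independent. They may be averaged over the acceptance step without affecting any of the bounds below.

The level $\tau$ need not be chosen. Fix $\delta\in(0,1)$ and set
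$$D=\lceil\log_2G\rceil,\qquad\tau_j=2^j\kappa,\qquad\xi=6^L\sqrt{\frac{2\log(4D/\delta)}G},$$
$$\hat t(\tau)=\frac1n\sum_{i=1}^n\int\big(w(S_i,a)-\tau\big)_+\,\pi_\beta(da|S_i).$$
For $j=1,\dots,D$, let $I_j$ be the closed interval with centre $\hat J_{\tau_j}$ and half-width $2\hat t(\tau_j)+2^{j+1}\xi$. Start from any baseline estimate $\hat J_{\rm base}$, such as WIS. Project it onto $I_D,I_{D-1},\dots,I_1$ in that order, and finally onto $[0,1]$. The result is the Chebyshev-WIS estimate $\hat J_{\rm Cheb}$. It uses neither $\varepsilon$ nor the distributions $P_g$.

### 2.3 Theoretical results

The following assumptions are made throughout. Their roles are summarised in appendix A, which also contains the proofs.

1. The cells are independent, each supplies $k$ i.i.d. observations, and $G\ge2^{10}$.
2. $R\in[0,1]$.
3. The context and action spaces are standard Borel, there are at least two actions, and $\pi_e(\cdot|s)\ll\pi_\beta(\cdot|s)$ for all $s$.

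Some results also use one of the following. Assumption 5 implies assumption 4.

4. The law of $w(s,A)$ under $A\sim\pi_\beta(\cdot|s)$ is the same for all $s$ within a cell. This holds for every pair of policies when each cell is a single context.
5. Each cell is a single context, $\pi_e$ is deterministic, and $\pi_\beta$ gives its action probability $p=1/M\in(0,1)$.

Fix $\eta\in(0,1/2)$ and write
$$K=k\min\{k,\log_2G\}.$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\eta$, and in theorem 5 also on the confidence level. The *default tuning* is $\delta=1/G$ and, for $k\ge2$, $L=\min\{\lfloor k/2\rfloor,\lceil(\eta/4)\log G\rceil\}$.

**Theorem 1 (Finite-sample error of Chebyshev-WIS).** Let $\bar\varepsilon=\varepsilon+\xi$. Under any law in $\mathcal M(\varepsilon)$, with probability at least $1-\delta$,
$$|\hat J_{\rm Cheb}-J|\le8\bar\varepsilon+8\Psi(\bar\varepsilon/\kappa).$$
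If $\varepsilon=0$, then on the same event $|\hat J_{\rm Cheb}-J|\le|\hat J_{\rm base}-J|$.

**Theorem 2 (Minimax rate).** Under assumption 4, for $G^{-1/2+\eta}\le\varepsilon\le1$,
$$\mathcal R(\varepsilon)\asymp\varepsilon+\Psi(\varepsilon/K).$$
Chebyshev-WIS with the default tuning attains this rate for all such $\varepsilon$ simultaneously. The upper bound does not need assumption 4.

**Theorem 3 (Limit of non-negative weights).** Under assumption 4, for $G^{-1/2}\le\varepsilon\le1$,
$$\inf_{\hat J\in\mathcal N}\sup_{\mathcal M(\varepsilon)}\mathbb E|\hat J-J|\asymp\varepsilon+\Psi(\varepsilon/k).$$

**Theorem 4 (Exact limiting error).** Under assumption 5, define
$$\Lambda=\begin{cases}1,&k\ge\dfrac{\pi}{4\arcsin\sqrt p},\\[3mm]1\Big/\,T_k\Big(\dfrac{2\cos^2(\pi/4k)}{1-p}-1\Big),&\text{otherwise.}\end{cases}$$
In the second case $\Lambda>1$. If $k$, $p$ and $0<\varepsilon\le1/(2+\Lambda)$ are fixed, then
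$$\lim_{G\to\infty}\mathcal R(\varepsilon)=\varepsilon\Lambda/2.$$

An analyst who was told which cells are faulty would still incur worst-case error $\varepsilon/2$, since those cells might never play the evaluation action. Theorem 4 therefore identifies exactly when this information becomes unnecessary.

Call an interval *honest* if it covers $J$ with probability at least $1-\alpha$ under every logging policy and reward law.

**Theorem 5 (Honest intervals).** Under assumption 5, let $k\ge2$, $0<\alpha\le1/4$ and $G^{-1/2+\eta}\le\varepsilon\le1$. The smallest worst-case expected width over $\mathcal M(\varepsilon)$ of an honest interval is of order
$$\min\big\{1,\ \varepsilon(1+M/K)^2\big\}.$$
One interval attains this for all such $\varepsilon$.

An unknown $\varepsilon$ thus costs only a constant factor in estimation, but it squares the factor $1+M/K$ in inference.

### 2.4 Bandwidth selection

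The results transfer to i.i.d. contexts, with the cell size playing the role of the bandwidth.

**Corollary 6.** Let the $n$ observations be i.i.d.

(a) Suppose the context space is divided into $G\ge2^{10}$ known cells of equal probability, with $k=n/G\ge24\log G$. Then theorem 2 holds with $K=k\log G$.

(b) Suppose $W\le M$, and that a nested sequence of equal-probability partitions is available, each halving the cells of the previous one. Let $k_0=\max\{M/\log n,\,24\log n\}$. Use the level with $k_*\in[k_0,2k_0)$ expected observations per cell, and assume that it has $G_*\ge\max\{\sqrt n,2^{10}\}$ cells. If the faulty contexts lie in a fraction $\varepsilon$ of the cells of *any* level with $k\ge24\log n$, then the estimator from (a) satisfies
$$\mathbb E|\hat J-J|\lesssim\varepsilon+\frac{\varepsilon M}{k\log n}+G_*^{-1/2+\eta}.$$

For a deterministic policy with constant propensity $1/M$, the first two terms in (b) are within a constant of the minimax rate at every level where (a) applies. In this setting the bandwidth can be read from the weights, with no need to estimate the shape or size of the faulty region.

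## 3 Examples

Under assumption 5, $\Psi(u)=\min\{1,Mu\}$. If only $\mathbb E_\beta W^2\le V$ is known, then $t(\tau)\le V/(4\tau)$ and so $\Psi(u)\le\sqrt{Vu}$. Table 1 lists the resulting rates.

**Table 1.** Best worst-case error up to constants, with every entry capped at 1.

| Estimators | Assumption 5 (exact order) | $\mathbb E_\beta W^2\le V$ (upper bound) |
|---|---|---|
| All, $k=1$ | $\varepsilon M$ | $\sqrt{\varepsilon V}$ |
| Non-negative weights | $\varepsilon+\varepsilon M/k$ | $\varepsilon+\sqrt{\varepsilon V/k}$ |
| All, $k\le\log_2G$ | $\varepsilon+\varepsilon M/k^2$ | $\varepsilon+\sqrt{\varepsilon V}/k$ |
| All, $k>\log_2G$ | $\varepsilon+\varepsilon M/(k\log G)$ | $\varepsilon+\sqrt{\varepsilon V/(k\log G)}$ |

In theorem 4, the floor $\varepsilon/2$ is first reached at $k=3$, $8$ and $79$ for $M=10$, $100$ and $10^4$, respectively. For fixed $k$ and $M\to\infty$, $\Lambda\sim(M/k)\tan(\pi/4k)$, which is close to $\pi M/(4k^2)$.

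## 4 Limitations

### 4.1 Range of the quadratic gain

The full gain over non-negative weights requires $\log G$ to be at least of order $k$. Beyond that point the gain in effective cell size is a factor $\log G$. Theorem 2 shows that no estimator can avoid this.

### 4.2 Very small faulty fractions

Theorem 1 holds for all $\varepsilon$, but optimality is not claimed for $0<\varepsilon<G^{-1/2+\eta}$.

### 4.3 Form of the misspecification

Errors that affect every context, such as a wrong softmax temperature, are outside $\mathcal M(\varepsilon)$ for $\varepsilon<1$. Corollary 6 also requires known cells of equal probability. On the other hand, theorem 1 uses only that the observations in a faulty cell are i.i.d., with contexts drawn from $P_g$ and rewards in $[0,1]$. It therefore allows those cells to be confounded or to report false rewards.

### 4.4 Experimental scenarios

No experiments are reported, and the finite-sample constants have not been optimised.

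## 5 Conclusion

Local information dilutes the effect of a misspecified behaviour policy, and the amount of dilution has been determined.

- Non-negative weights, including every form of local self-normalisation, can reduce the effective faulty fraction from $\varepsilon$ to $\varepsilon/k$ and no further.
- The optimal reduction is to $\varepsilon/(k\min\{k,\log G\})$. It is obtained by bounding the expected weight of a cell and allowing the realised weight to change sign.
- This robustness needs no knowledge of $\varepsilon$ and, with high probability, loses nothing when the behaviour policy is correct.

Natural next steps are the range $\varepsilon<G^{-1/2+\eta}$ and partitions that are learnt from the data.

## Appendix A. Theoretical results

**Table 2.** Role of each assumption.

| # | Assumption | Implication |
|---|---|---|
| 1 | I.i.d. observations within independent cells | Counts are binomial, even in faulty cells. |
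| 2 | Bounded rewards | An unobserved cell costs at most its share of the contexts. |
| 3 | Overlap for $\pi_\beta$ | The weights exist. No overlap is required of $\pi_l$ in faulty cells. |
| 4 | Common weight law within a cell | Used only for lower bounds. |
| 5 | Deterministic policy, repeated contexts | The mean reward of accepted observations is $J_g$ in every cell. |

Write $\|h\|$ for the supremum norm of a function and $\|\nu\|$ for the total variation norm of a signed measure. Three standard results are used.

- **Markov's polynomial inequality.** A polynomial $h$ of degree at most $d$ on an interval of length $b$ satisfies $\|h'\|\le(2d^2/b)\|h\|$.
- **Hahn–Banach and Riesz.** A linear functional of norm $c$ on a subspace of the continuous functions on a compact interval is integration against a signed measure with $\|\nu\|=c$.
- **Hoeffding's inequality.** An average of $G$ independent variables, each within $b$ of a constant, deviates from its mean by more than $y$ with probability at most $2e^{-Gy^2/(2b^2)}$.

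### A.1 Properties of the weights

**Lemma 7.** The functions $F$ and $f$ satisfy the following.

(i) $\mathbb Ef(N)=F(x)$ for $N\sim\mathrm{Bin}(k,x)$. Also $f(0)=0$ and $|f|\le6^L/2$.

(ii) $|F|\le1$ on $[0,1]$.

(iii) $F(x)=\kappa xq(x)$, where $q(0)=1$ and $q$ is $(4\kappa/3)$-Lipschitz on $[0,1/\kappa]$.

*Proof.* The case $k=1$ is immediate, so let $k\ge2$.

(i) The ratio $(N)_i(k-N)_m/(k)_{i+m}$ is the probability that a random ordering of the $k$ trials starts with $i$ successes followed by $m$ failures. Its mean is therefore $x^i(1-x)^m$. It vanishes if $N=0$ or $N>L$, and otherwise it is at most $(N/k)^i\le\gamma^i$. The roots of $T_L(1-2x/\gamma)$ are positive, so its coefficients alternate in sign. Hence
$$|f|\le\sum_i|c_i|\gamma^i=\frac{T_L(3)-1}2\le\frac{6^L}2.$$

(ii) On $[0,\gamma]$, $0\le\Phi\le1$. For $z=x/\gamma>1$, write $z=\cosh^2\zeta$ with $\zeta>0$. Then $\zeta\le\sinh\zeta=\sqrt{z-1}\le z/2$, so
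$$|\Phi(x)|\le\frac{1+\cosh2L\zeta}2\le e^{Lz}=e^{mx}.$$
The claim follows since $(1-x)^m\le e^{-mx}$.

(iii) For $x=\gamma\sin^2\theta$, Fejér's identity gives
$$\frac{\Phi(x)}{\kappa x}=\frac{\sin^2L\theta}{L^2\sin^2\theta}=\sum_{|j|<L}\frac{L-|j|}{L^2}\,T_{|j|}(1-2x/\gamma).$$
This lies in $[0,1]$ and equals 1 at $x=0$. Since $|T_j'|\le j^2$ on $[-1,1]$ and $\sum_{|j|<L}(L-|j|)j^2=L^2(L^2-1)/6$, its Lipschitz constant on $[0,\gamma]$ is at most $L^2/(3\gamma)=\kappa/3$. The factor $(1-x)^m$ lies in $[0,1]$ and has Lipschitz constant $m\le\kappa$. Finally, $1/\kappa\le\gamma$. ∎

### A.2 Proof of theorem 1

Fix $\tau\ge2\kappa$. By lemma 7(iii), $q(1/\tau)\ge1/3$, so $F(1/\tau)\ge\kappa/(3\tau)$. Let $x_g$ be the acceptance probability in cell $g$, and let $r_g$ be the mean reward given acceptance. The observations in a cell are i.i.d., so
$$\mathbb EZ_g=\frac12+\frac{F(x_g)}{F(1/\tau)}\Big(r_g-\frac12\Big).$$

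In a faulty cell, lemma 7(ii) gives
$$|\mathbb EZ_g-J_g|\le\frac12+\frac{3\tau}{2\kappa}\le\frac{2\tau}\kappa.$$

In a clean cell, let $t_g$ be the mean of $(W-\tau)_+$. Then $\tau x_g=1-t_g$ and
$$\mathbb EZ_g-\frac12=\frac{q(x_g)}{q(1/\tau)}\,\mathbb E\Big[\min(W,\tau)\Big(R-\frac12\Big)\Big].$$
The last expectation has modulus at most $1/2$ and lies within $t_g/2$ of $J_g-1/2$. The ratio in front of it differs from 1 by at most $4\kappa t_g/\tau\le2t_g$. Thus $|\mathbb EZ_g-J_g|\le3t_g/2$.

Averaging over cells, and using lemma 7(i) for the range,
$$|\mathbb E\hat J_\tau-J|\le\frac32t(\tau)+\frac{2\varepsilon\tau}\kappa,\qquad\Big|Z_g-\frac12\Big|\le\frac{6^L\tau}\kappa.\tag{3}$$

The statistic $\hat t(\tau)$ is an average of $n$ independent variables in $[0,1]$, and its mean is $t(\tau)$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$,
$$|\hat J_{\tau_j}-\mathbb E\hat J_{\tau_j}|\le2^j\xi\quad\text{and}\quad|\hat t(\tau_j)-t(\tau_j)|\le\xi\qquad\text{for all }j\le D.$$
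On this event, (3) gives
$$\operatorname{dist}(J,I_j)\le2^{j+1}\varepsilon,\qquad\sup_{y\in I_j}|y-J|\le4t(\tau_j)+2^{j+2}\bar\varepsilon.\tag{4}$$

If $y'$ is the projection of $y$ onto an interval $I$, then $|y'-J|\le\max\{|y-J|,\operatorname{dist}(J,I)\}$. When $\varepsilon=0$, no projection increases the error, which proves the second claim.

In general, the second bound in (4) holds just after the projection onto $I_j$. The first bound, applied to $I_{j-1},\dots,I_1$, shows that it continues to hold. Hence
$$|\hat J_{\rm Cheb}-J|\le\min_{j\le D}\{4t(\tau_j)+2^{j+2}\bar\varepsilon\}.$$
Given $\tau\ge0$, take the least $j\ge1$ with $\tau_j\ge\tau$, so that $2^j\le2+2\tau/\kappa$. If $j\le D$, the error is at most $8\bar\varepsilon+8\{t(\tau)+\tau\bar\varepsilon/\kappa\}$. If $j>D$, then $\tau\bar\varepsilon/\kappa\ge G\xi\ge1$ and the same bound is trivial. Taking the infimum over $\tau$ completes the proof. ∎

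### A.3 Tools for the lower bounds

In this section $\varepsilon\ge G^{-1/2}$, so $\varepsilon G\ge32$, and assumption 4 holds.

**Lemma 8.** Two laws in $\mathcal M(\varepsilon)$ generate identically distributed data and have values at least $\varepsilon/4$ apart. In particular, $\mathcal R(\varepsilon)\ge\varepsilon/8$.

*Proof.* Of two fixed actions, one has $\pi_e(\cdot|s)$-probability at most $1/2$. Call it $a_0(s)$. In $\lfloor\varepsilon G\rfloor$ cells, let $\pi_l$ always play $a_0(s)$, with reward $1/2$. Give all other actions in these cells reward 0 under one law and reward 1 under the other. Let the laws agree elsewhere. ∎

Let $B$ be a set of the form $\{W>\tau\}$ or $\{W=\tau\}$. By assumption 4, $p_g=\pi_\beta(B|s)$ is constant on cell $g$. Let $v_g$ be the $\pi_e$-probability of $B$ in that cell.

**Lemma 9.** For $u,\rho\in(0,1)$ there are such a set $B$ and a number $\varphi\in[0,1]$ with $\varphi P_\beta(B)\le u$ and
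$$\Delta:=\frac\varphi G\sum_{g:\,0<p_g\le\rho}v_g\ \ge\ \frac{\Psi(u)}2-\frac u\rho.$$

*Proof.* Choose $\tau\ge0$ and $\varphi_0\in[0,1]$ with $P_\beta(W>\tau)+\varphi_0P_\beta(W=\tau)=u$. Then
$$\Psi(u)\le t(\tau)+\tau u=\mathbb E_\beta[W;W>\tau]+\varphi_0\,\mathbb E_\beta[W;W=\tau].$$
Keep the larger of the two terms, with $\varphi=1$ or $\varphi=\varphi_0$ accordingly. Then $\varphi G^{-1}\sum_gv_g\ge\Psi(u)/2$. Cells with $p_g=0$ have $v_g=0$. Cells with $p_g>\rho$ make up a fraction at most $P_\beta(B)/\rho$, so they contribute at most $u/\rho$. ∎

Cells with $0<p_g\le\rho$ are called *usable*. In the constructions below, all other cells are clean and have reward $1/2$.

For $x\in[0,1]$ and $\sigma\in\{-1,1\}$, the *instance* $(x,\sigma)$ in a usable cell has logging policy
$$\pi_l(\cdot|s)=x\,\pi_\beta(\cdot|s,B)+(1-x)\,\pi_\beta(\cdot|s,B^c).$$
Its reward is $(1+\sigma)/2$ on $B$ and $1/2$ off $B$. Its value is $(1+\sigma v_g)/2$, and it is clean when $x=p_g$. The number $N$ of observations in $B$ is $\mathrm{Bin}(k,x)$, with probabilities denoted by $\mathrm{Bin}_j(x)$. The pair $(N,\sigma\mathbb 1\{N\ge1\})$ is sufficient for $(x,\sigma)$.

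A signed measure $\nu$ on $[0,1]$ with $\|\nu\|\le1$ defines two priors, $\Pi_+(\nu)$ and $\Pi_-(\nu)$. With probability $\|\nu\|$, draw $x$ from $|\nu|/\|\nu\|$ and let $\sigma$ be $\pm$ the sign of $\nu$ at $x$. Otherwise, let $x=p_g$ and choose $\sigma$ by a fair coin. Then
$$\mathbb E_\pm\sigma=\pm\nu([0,1]),\qquad P_\pm(x\ne p_g)=|\nu|(\{x\ne p_g\}).\tag{5}$$
The law of $x$ is the same under both priors. The total variation distance between the two laws of the cell's data is therefore
$$\sum_{j=1}^k\Big|\int\mathrm{Bin}_j\,d\nu\Big|.\tag{6}$$

Finally, let $d_0=\lceil\log_2G\rceil+4$. If $k\le d_0$, set $d=k$ and $b=1/2$. Otherwise, set $d=d_0$ and $b=d/(4ek)$. Put $K_1=2d^2/b$, and note that $K_1\le131K$.

**Lemma 10.** If $\nu$ is supported on $[0,b]$ and $\int x^id\nu=0$ for $1\le i\le d$, then (6) is at most $\|\nu\|/(16G)$. If also $\nu([0,b])=0$, the same bound holds with the term $j=0$ included.

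*Proof.* Expand
$$\mathrm{Bin}_j(x)=\sum_{i=j}^k(-1)^{i-j}\binom ki\binom ijx^i.$$
If $d=k$, every integral vanishes. Otherwise the sum is at most
$$\|\nu\|\sum_{i>d}\binom ki(2b)^i\le\|\nu\|\sum_{i>d}\Big(\frac{2ekb}i\Big)^i\le\|\nu\|2^{-d}\le\frac{\|\nu\|}{16G}.\qquad∎$$

### A.4 Proof of theorem 2

*Upper bound.* With the default tuning, $6^L\le6G^{\eta/2}$. Hence $\xi\lesssim G^{-1/2+\eta}\le\varepsilon$, and also $\kappa\asymp K$. The failure event in theorem 1 contributes at most $1/G\le\varepsilon$ to the expected error. The bound follows from theorem 1 and $\Psi(cu)\le c\Psi(u)$.

*Lower bound.* Apply lemma 9 with $u=\varepsilon/(8K_1)$ and $\rho=1/(4K_1)$. Since $\Psi(u)\gtrsim\Psi(\varepsilon/K)$, lemma 8 suffices unless $\Psi(u)>64\varepsilon$. Assume this inequality, so that $\Delta\ge(63/128)\Psi(u)$.

Let $g$ be usable, and let $h$ be a polynomial of degree at most $d$ with $h(0)=0$. Markov's polynomial inequality on $[0,b]$ gives $|h(x)|\le xK_1\|h\|$. As $p_gK_1\le1/4$, the norm $\|h\|$ is attained on $[p_g,b]$. There is therefore a signed measure $\mu_g$ on $[p_g,b]$ with
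$$\|\mu_g\|\le p_gK_1,\qquad h(p_g)=\int h\,d\mu_g\quad\text{for all such }h.$$
Set $\nu_g=(\varphi/2)(\delta_{p_g}-\mu_g)$, where $\delta_{p_g}$ is a point mass. Draw the usable cells independently, either all from $\Pi_+(\nu_g)$ or all from $\Pi_-(\nu_g)$. Three facts follow.

- By lemma 10, the two laws of the full data are within $1/16$ in total variation.
- By (5), the expected number of faulty cells is at most $\sum_g\varphi p_gK_1/2\le\varepsilon G/16$. The law drawn is thus in $\mathcal M(\varepsilon)$ with probability at least $15/16$.
- Since $\nu_g([0,1])\ge3\varphi/8$, the prior mean of $\pm(J-1/2)$ is at least $3\Delta/16\ge\Psi(u)/11$. Its standard deviation is at most $1/(2\sqrt G)\le\varepsilon/2$. So, with probability at least $15/16$, it is at least $\Psi(u)/11-2\varepsilon\ge\Psi(u)/20$.

For any estimator, $P_+(\hat J\le1/2)+P_-(\hat J>1/2)\ge15/16$. Under one of the two priors, with probability at least $15/32-2/16>1/3$, the law is in $\mathcal M(\varepsilon)$ and the error is at least $\Psi(u)/20$. Hence $\mathcal R(\varepsilon)\ge\Psi(u)/60$. Together with lemma 8, this proves the result. ∎

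All the instances in this construction have $p_g\le x\le1/2$, so $\pi_l\ge\pi_\beta/2$. The term $\Psi(\varepsilon/K)$ is therefore not caused by a failure of overlap.

### A.5 Proof of theorem 3

*Upper bound.* For $L=1$, $f\ge0$ and $\kappa\asymp k$. After averaging over the acceptance step, $\hat J_\tau$ belongs to $\mathcal N$. By (3), its expected error is at most
$$\tfrac32t(\tau)+(2\varepsilon+6G^{-1/2})\,\tau/\kappa.$$
Minimising over $\tau\ge2\kappa$ gives the stated order.

*Lower bound.* Apply lemma 9 with $u=\varepsilon/(32k)$ and $\rho=1/(16k)$. Faulty cells will use $x=1/(2k)$.

For a given set of faulty cells, let $\Omega_g$ be $G$ times the expected total weight on the observations of cell $g$ that fall in $B$. The weights do not depend on the signs $\sigma_g$. The bias is therefore a constant plus $(2G)^{-1}\sum_g\sigma_g(\Omega_g-v_g)$, with the sum taken over usable cells. If the set has at most $\varepsilon G$ elements, choosing the signs shows that the worst-case error is at least
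$$\frac1{2G}\sum_{g\text{ usable}}|\Omega_g-v_g|.\tag{7}$$

Make each usable cell faulty independently with probability $\varepsilon_g=8\varphi kp_g\le1/2$. Fix the status of all cells other than $g$. Let $\Omega^0$ and $\Omega^1$ be the values of $\Omega_g$ when $g$ is clean and faulty, respectively. On $\{N=j\}$ with $j\ge1$, the likelihood ratio of the contexts and actions is
$$\Big(\frac x{p_g}\Big)^j\Big(\frac{1-x}{1-p_g}\Big)^{k-j}\ge\frac x{p_g}(1-x)^{k-1}\ge\frac1{4kp_g}.$$
Because the weights are non-negative, $\Omega^1\ge\Omega^0/(4kp_g)$. There are two cases.

- If $\Omega^0\le v_g/2$, then $(1-\varepsilon_g)|\Omega^0-v_g|\ge v_g/4$.
- Otherwise $\Omega^1\ge v_g/(8kp_g)\ge2v_g$, and so $\varepsilon_g|\Omega^1-v_g|\ge\varphi v_g/2$.

In both cases, the average of $|\Omega_g-v_g|$ over the status of $g$ is at least $\varphi v_g/4$.

The expected number of faulty cells is at most $8kGu=\varepsilon G/4$. With probability at least $1/2$, no more than $\varepsilon G/2$ of the other cells are faulty, and then the set is admissible whatever the status of $g$. Averaging (7) over admissible sets bounds the worst-case error below by $\Delta/16\ge(\Psi(u)-\varepsilon)/32$. Lemma 8 completes the proof. ∎

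### A.6 Proof of theorem 4

The first step is to show that
$$\Lambda=\min\{\|Q\|_{[0,1]}:\ \deg Q\le k,\ Q(0)=1,\ Q(p)=0\}.\tag{8}$$
The minimum is at least 1. The first case in the definition of $\Lambda$ is $p\ge\sin^2(\pi/4k)$. There, $Q(x)=T_k\big(1-2x\sin^2(\pi/4k)/p\big)$ is feasible and has norm 1.

In the second case, put
$$y(x)=2\cos^2(\pi/4k)\,\frac{1-x}{1-p}-1.$$
Then $y(1)=-1$ and $y(p)=\cos(\pi/2k)<y(0)<1$, so $0<T_k(y(0))<1$. The polynomial $Q^*=T_k(y(\cdot))/T_k(y(0))$ is feasible and has norm $\Lambda$. It takes the values $\pm\Lambda$ alternately at $k$ points of $(p,1]$. If a feasible $Q$ had smaller norm, $Q^*-Q$ would vanish at $0$, at $p$ and at $k-1$ further points. This is impossible for a non-zero polynomial of degree at most $k$, which proves (8).

*Upper bound.* Use the minimiser in (1) and average over cells. The bias is at most $\varepsilon\Lambda/2$ and the standard deviation is $O(G^{-1/2})$.

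*Lower bound.* By (8), the functional $h\mapsto h(0)$ has norm $1/\Lambda$ on the polynomials of degree at most $k$ that vanish at $p$. So there is a signed measure $\mu$ with $\|\mu\|=1$ and $\int h\,d\mu=\Lambda h(0)$ on that space. Applying this to $h-h(p)$ gives, for every $h$ of degree at most $k$,
$$\int h\,d\mu=\Lambda h(0)+c\,h(p),\qquad c=\mu([0,1])-\Lambda.$$

Fix $\varepsilon'<\varepsilon$ and let $\nu=\varepsilon'(\mu-c\,\delta_p)$. Then $\|\nu\|\le\varepsilon'(2+\Lambda)\le1$ and $\int h\,d\nu=\varepsilon'\Lambda h(0)$. Take $B$ to be the evaluation action, so that $p_g=p$ and $v_g=1$. Draw all cells independently from $\Pi_+(\nu)$, or all from $\Pi_-(\nu)$.

Every term of (6) vanishes, so the data have the same law under both priors. By (5) and the law of large numbers, the law drawn is in $\mathcal M(\varepsilon)$ with probability tending to 1, and $J\to1/2\pm\varepsilon'\Lambda/2$ in probability. Estimators may be taken to lie in $[0,1]$, so $\liminf_G\mathcal R(\varepsilon)\ge\varepsilon'\Lambda/2$. Now let $\varepsilon'\uparrow\varepsilon$. ∎

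### A.7 Proof of theorem 5

*Upper bound.* Take two disjoint groups of $\lfloor k/2\rfloor$ observations in each cell. Apply section 2.2 to each group, with the default $L$ for that group size and $\tau=\max\{M,2\kappa\}$. Then $\kappa\asymp K$.

Let $U_i=f(N_i)/F(1/\tau)$ for group $i=1,2$, and let $Q_g=1-F(x_g)/F(1/\tau)$. Then $Q_g=0$ in clean cells, and $|Q_g|\le4\tau/\kappa$ in all cells. Define
$$Z_g^-=(2-U_1)\,U_2\bar R_2,\qquad Z_g^+=Z_g^-+(1-U_1)(1-U_2).$$
By assumption 5 and the independence of the groups, under every logging policy,
$$\mathbb EZ_g^-=(1-Q_g^2)J_g\ \le\ J_g\ \le\ (1-Q_g^2)J_g+Q_g^2=\mathbb EZ_g^+.$$
Moreover, $|Z_g^\pm|\le C\,36^L(\tau/\kappa)^2$ for a universal constant $C$. Put
$$y=C\,36^L(\tau/\kappa)^2\sqrt{2\log(4/\alpha)/G}.$$
By Hoeffding's inequality, the interval $[\bar Z^--y,\ \bar Z^++y]\cap[0,1]$ is honest, where the bars denote averages over cells.

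Since $36^L\le36G^\eta$, it follows that $y\lesssim\varepsilon(\tau/\kappa)^2$. Over $\mathcal M(\varepsilon)$, the variable $\bar Z^+-\bar Z^-$ has mean at most $16\varepsilon(\tau/\kappa)^2$ and standard deviation $O(y)$. The bound follows because $\tau/\kappa\lesssim1+M/K$.

*Lower bound.* An honest interval covers both values in lemma 8 with probability at least $1/2$, so its worst-case expected width is at least $\varepsilon/8$. This suffices unless $pK_1\le1/4$, which is now assumed.

For a polynomial $h$ of degree at most $d$ on $[0,b]$, two applications of Markov's polynomial inequality give
$$\big|\tfrac12h(0)+\tfrac12h(2p)-h(p)\big|\le\tfrac12p^2\|h''\|\le\tfrac12p^2K_1^2\|h\|.$$
Represent this functional by a signed measure $\mu^+-\mu^-$ on $[0,b]$. The functional annihilates constants, so $\mu^+$ and $\mu^-$ have a common mass $s\le p^2K_1^2/4$. Let $\varphi=\min\{1/2,\ \varepsilon/(4p^2K_1^2)\}$ and define two probability laws for $x$:
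$$\lambda_0=(1-\varphi s)\delta_p+\varphi\mu^+,\qquad\lambda_1=(1-\varphi-\varphi s)\delta_p+\frac\varphi2(\delta_0+\delta_{2p})+\varphi\mu^-.$$
Their moments agree up to order $d$.

Take $B$ to be the evaluation action and draw the cells independently. Set $\sigma=1$, except in cells drawn from the component $(\varphi/2)\delta_0$ of $\lambda_1$, where $\sigma=-1$ and is never observed. Three facts follow.

- By lemma 10, the two laws of the data are within $1/16$ in total variation.
- Under $\lambda_0$, $J=1$. Since $\varphi s\le\varepsilon/16$, the law drawn is in $\mathcal M(\varepsilon)$ with probability at least $15/16$.
- Under $\lambda_1$, $G(1-J)\sim\mathrm{Bin}(G,\varphi/2)$. Since $\varphi G\ge\min\{G/2,4\sqrt G\}\ge128$, the bound $J\le1-\varphi/4$ holds with probability at least $15/16$.

Under $\lambda_0$, with probability at least $1-2\alpha-3/16\ge5/16$, the law is in $\mathcal M(\varepsilon)$ and an honest interval both contains 1 and meets $[0,1-\varphi/4]$. Its worst-case expected width is therefore at least $5\varphi/64\gtrsim\min\{1,\varepsilon M^2/K^2\}$. ∎

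### A.8 Proof of corollary 6

(a) By Chernoff's bound, every cell contains at least $k/2$ observations except with probability $Ge^{-k/8}\le G^{-2}$. Given the cell labels, the first $\lfloor k/2\rfloor$ observations in each cell satisfy assumption 1. Apply Chebyshev-WIS to them, and output $1/2$ on the exceptional event. This gives the upper bound.

Conversely, $\lceil2k\rceil$ observations per cell can be used to simulate the i.i.d. sample, except with probability $Ge^{-k/3}\le G^{-7}$. This is less than half of the bound $\varepsilon/8$ in lemma 8, so the lower bound of theorem 2 transfers.

(b) At the chosen level, $k_*\log G_*\gtrsim M$, and $\Psi(u)\le Mu$. Theorem 1, applied as in (a), gives expected error $\lesssim\varepsilon_*+G_*^{-1/2+\eta}$, where $\varepsilon_*$ is the faulty fraction at that level. Since the partitions are nested,
$$\varepsilon_*\le\varepsilon\max\{1,k_*/k\}\le2\varepsilon\Big(1+\frac M{k\log n}\Big).\qquad∎$$
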